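\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\CalDist}{\mathsf{CalDist}}
\newcommand{\LowerCalDist}{\mathsf{LowerCalDist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Optimal Lower Bound\\ for Online Smooth Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

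\begin{document}
\maketitle

\begin{abstract}
We revisit the smooth calibration error of a forecaster that predicts $T$ binary outcomes one at a time. \citet{ji2026} settled its minimax rate by proving a lower bound of $9\sqrt T/155\approx0.058\sqrt T$. Their proof uses a two-phase adaptive adversary, a stopping-time analysis, and a separate reduction for oblivious adversaries. We give a half-page proof that needs none of these. Our adversary ignores the forecaster and draws each outcome with mean equal to an exponential moving average of the earlier outcomes. This average is a bounded martingale, and its final value defines one affine test on which every forecaster has expected score at least $(1-e^{-1})\sqrt T/4\approx0.158\sqrt T$. The adaptive and oblivious lower bounds follow together, for every $T\ge1$ and with a larger constant, as do the bounds for calibration distance and lower calibration distance.
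\end{abstract}

\section{Introduction}

We consider online prediction of binary events in the model of \citet{foster1998}. In each of $T$ rounds, a forecaster commits to a probability $p_t\in[0,1]$ and then learns a bit $x_t$, which an adversary has chosen without seeing $p_t$. The forecasts are \emph{calibrated} if, for each forecast value, the residuals $x_t-p_t$ of the rounds with that value sum to zero. Adding up the absolute values of these sums gives the $\ell_1$ calibration error, a quantity that can jump when the forecasts barely move. The \emph{smooth calibration error} \citep{kakade2008,blasiok2023} is a continuous alternative. It is the largest score $\sum_t f(p_t)(x_t-p_t)$ attained by a $1$-Lipschitz test $f:[0,1]\to[-1,1]$.

\citet{qiao2024} showed that this error can be kept at $O(\sqrt T)$. They also showed that independent fair bits, the usual source of $\sqrt T$ lower bounds, force only polylogarithmic error, because the forecaster can cancel old residuals by biasing new forecasts. With fair bits and an early-stopping rule, they obtained a lower bound of $\Omega(T^{1/3})$.

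\citet{ji2026} reached the optimal order $\Omega(\sqrt T)$. Their adversary ties the outcome mean to the forecaster's cumulative residual, and freezes the outcomes when that residual crosses a threshold. The analysis combines two identities at the stopping time, controls the overshoot, checks that freezing preserves the score, and balances the probability of stopping against the expected duration. A simulation and convexity argument then gives each forecaster its own oblivious adversary. Since both of these works respond to the forecaster's corrections by tracking them, it is natural to ask:
\begin{center}
\emph{Can the $\Omega(\sqrt T)$ bound be proved directly, without tracking the forecaster?}
\end{center}

We show that it can. Starting from $q_1=1/2$, draw $x_t\sim\operatorname{Bernoulli}(q_t)$ and set $q_{t+1}=q_t+(x_t-q_t)/\sqrt T$. After the last round, apply the test $f(u)=q_{T+1}-u$. The expected score of this test can be computed exactly. It is a sum of squares plus a geometric series that does not involve the forecaster, and the series alone is at least $(1-e^{-1})\sqrt T/4$. Table~\ref{tab:compare} places this construction next to the earlier ones.

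\paragraph{Notation.}
We abbreviate $\{1,\ldots,T\}$ to $[T]$ and $(x_1,\ldots,x_{t-1})$ to $x_{<t}$. The letters $x$ and $p$ without subscripts denote the full sequences of outcomes and forecasts. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{table}[t]
\centering
\caption{Lower bounds on the expected smooth calibration error, and what each adversary needs. The order $\sqrt T$ is optimal \citep{qiao2024}.}
\label{tab:compare}
\vspace{1ex}
\begin{tabular}{lccc}
\toprule
Reference & Lower bound & Access to the forecaster & Stopping rule\\
\midrule
\citet{qiao2024} & $\Omega(T^{1/3})$ & past forecasts & yes\\
\citet{ji2026}, adaptive & $9\sqrt T/155$ & past forecasts & yes\\
\citet{ji2026}, oblivious & $9\sqrt T/155$ & its strategy & yes\\
This work & $(1-e^{-1})\sqrt T/4$ & none & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Sequential Calibration.}
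\citet{foster1998} proved that a randomized forecaster can achieve sublinear $\ell_1$ calibration error. Work on the rate of that error includes \citet{qiao2021}, \citet{dagan2025} and \citet{chen2026}. The smooth calibration error goes back to \citet{kakade2008}, and \citet{blasiok2023} related it to the distance from calibration. For these weaker measures, the $O(\sqrt T)$ upper bound of \citet{qiao2024} is also attained by an explicit deterministic forecaster \citep{arunachaleswaran2025}.

\paragraph{Lower Bounds and Martingale Constructions.}
The closest work is \citet{ji2026}, which contains the only earlier proof of the $\Omega(\sqrt T)$ bound that we know of. We owe two ideas to it: moving the outcome mean by steps of order $1/\sqrt T$, and using affine tests. Apart from the step size, our mean process is the one that their adversary would generate if it never froze and faced the forecaster $p_t=q_t$. Our test is a random convex combination of their tests $1-u$ and $-u$. The new step is to play this one process against every forecaster and to take its terminal value as the intercept of the test.

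The process itself is classical. It is a symmetric case of the linear learning model of \citet{bush1951}, studied by \citet{karlin1953} and \citet{norman1968}, and the variance recursion~\eqref{eq:variance} below is a standard computation for it. Pairing the increments of one martingale with the terminal value of another is familiar from work on the maximal variation of bounded martingales \citep{demeyer1998}. Random tests generated together with the outcomes also appear in lower bounds for high-dimensional calibration; see \citet{tang2026} and the references there. Our proof does not rely on any result from these papers.

\section{Preliminaries}

Fix a horizon $T\ge1$. A forecaster $\cA$ has a private random seed $\xi$, independent of the adversary's randomness, and in round $t$ it predicts $p_t=\cA_t(x_{<t};\xi)\in[0,1]$. This allows dependence on earlier forecasts, since those are functions of the same arguments. We distinguish two kinds of adversary, both of which may randomize.
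\begin{itemize}
\item An \emph{adaptive} adversary chooses $x_t$ after seeing $(x_s,p_s)_{s<t}$.
\item An \emph{oblivious} adversary chooses all of $x$ before play. The one that always plays a given sequence $x$ is denoted by $\cB_x$.
\end{itemize}

\begin{definition}[Smooth calibration error]
A \emph{test} is a $1$-Lipschitz function $f:[0,1]\to[-1,1]$, and $\cF$ is the set of tests. We define
\begin{equation*}
\smCE(x,p)=\sup_{f\in\cF}\sum_{t=1}^T f(p_t)(x_t-p_t).
\end{equation*}
\end{definition}

The minimax values $V_T^{\mathrm{adp}}$ and $V_T^{\mathrm{obv}}$ are given by $\inf_{\cA}\sup_{\cB}\EE_{\cA,\cB}[\smCE(x,p)]$, with $\cB$ ranging over adaptive and oblivious adversaries, respectively. An adaptive adversary is free to ignore the forecasts, so $V_T^{\mathrm{adp}}\ge V_T^{\mathrm{obv}}$. Note that the supremum over $f$ lies inside the expectation. A lower bound may therefore use a test that depends on the whole outcome sequence.

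\begin{remark}[Distance-based measures]\label{rmk:distance}
Call a tuple $(\cD_t)_{t\in[T]}$ of finitely supported distributions on $[0,1]$ \emph{calibrated} for $x$ if $\sum_t(x_t-u)\cD_t(u)=0$ for all $u$. The lower calibration distance $\LowerCalDist(x,p)$ is the infimum of $\sum_t\EE_{u\sim\cD_t}|p_t-u|$ over calibrated tuples. The calibration distance $\CalDist(x,p)$ is the same infimum over calibrated tuples of point masses. These measures satisfy
\begin{equation}\label{eq:distance}
\CalDist(x,p)\ge\LowerCalDist(x,p)\ge\tfrac12\smCE(x,p).
\end{equation}
The first inequality is immediate. The second is due to \citet[Theorem~7.3]{blasiok2023}. It holds because, for each $f\in\cF$, the functions $h_t(u)=f(u)(x_t-u)$ are $2$-Lipschitz and $\sum_t\EE_{u\sim\cD_t}[h_t(u)]=0$ for every calibrated tuple.
\end{remark}

\section{Adversary and Lower Bounds}

Section~\ref{sec:adversary} describes the adversary and the test. Section~\ref{sec:bounds} states the bounds they give in both settings.

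\subsection{Moving-Average Adversary}\label{sec:adversary}

Our adversary, denoted by $\cB_T^{\mathrm{avg}}$, is given in Algorithm~\ref{alg:adv}. Its only input is the horizon, so it is oblivious and is the same for all forecasters.

\begin{algorithm}[ht]
\caption{Moving-Average Adversary $\cB_T^{\mathrm{avg}}$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$; set $\lambda\gets1/\sqrt T$ and $q_1\gets1/2$
\FOR{$t=1,\ldots,T$}
\STATE Draw $x_t\sim\operatorname{Bernoulli}(q_t)$ with fresh randomness
\STATE $q_{t+1}\gets q_t+\lambda(x_t-q_t)$
\ENDFOR
\STATE \textbf{Output:} $x=(x_1,\ldots,x_T)$
\end{algorithmic}
\end{algorithm}

\paragraph{Letting the Mean Follow the Outcomes.}
Since $0<\lambda\le1$, the update $q_{t+1}=(1-\lambda)q_t+\lambda x_t$ is a convex combination. Hence $q_t$ stays in $[0,1]$ with no need for a threshold. The increments $\lambda(x_t-q_t)$ have conditional mean zero, so $(q_t)$ is a martingale.

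\paragraph{Choosing the Test in Hindsight.}
We use the test $f(u)=q_{T+1}-u$. Seeing $x_t=1$ raises the conditional expectation of $q_{T+1}$, and seeing $x_t=0$ lowers it. Thus, given the past, the weight $f(p_t)$ is positively correlated with the residual $x_t-p_t$. The forecaster has no influence on this covariance, because $p_t$ is fixed before $x_t$ is seen.

\subsection{Lower Bounds under Adaptive and Oblivious Adversaries}\label{sec:bounds}

We can now state the main result, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}[Lower bound in both settings]\label{thm:main}
Let $c=(1-e^{-1})/4$. For all integers $T\ge1$ and all randomized forecasters $\cA$,
\begin{equation}\label{eq:main}
\EE_{\cA,\cB_T^{\mathrm{avg}}}[\smCE(x,p)]\ge c\sqrt T.
\end{equation}
In particular, for each $\cA$ some fixed $x\in\{0,1\}^T$ has $\EE_{\cA,\cB_x}[\smCE(x,p)]\ge c\sqrt T$, and
\begin{equation*}
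V_T^{\mathrm{adp}}\ge V_T^{\mathrm{obv}}\ge c\sqrt T>\frac{9}{155}\sqrt T.
\end{equation*}
\end{theorem}

Theorem~\ref{thm:main} gives both lower bounds of \citet{ji2026}, with Algorithm~\ref{alg:adv} in place of their two adversaries and with a constant about $2.7$ times as large. Together with the upper bound of \citet{qiao2024}, it shows that both minimax values are $\Theta(\sqrt T)$. Taking expectations in~\eqref{eq:distance} also gives their bound for the distance-based measures, with $c/2$ in place of $9/310$.

\begin{corollary}[Distance-based lower bounds]
For all $T\ge1$ and all randomized forecasters $\cA$, let $\cB$ be either $\cB_T^{\mathrm{avg}}$ or the adversary $\cB_x$ of Theorem~\ref{thm:main}. Then
\begin{equation*}
\EE_{\cA,\cB}[\CalDist(x,p)]\ge\EE_{\cA,\cB}[\LowerCalDist(x,p)]\ge\frac{1-e^{-1}}{8}\sqrt T.
\end{equation*}
\end{corollary}

\paragraph{Proof Overview.}
Given the past, the two factors of the round-$t$ score $(q_{T+1}-p_t)(x_t-p_t)$ have the \emph{same} mean $q_t-p_t$, and their covariance is $\lambda q_t(1-q_t)$. The conditional expectation of the score is therefore
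\begin{equation*}
(q_t-p_t)^2+\lambda q_t(1-q_t),
\end{equation*}
and a biased forecast can only increase it. The expectation of $q_t(1-q_t)$ starts at $1/4$ and shrinks by the factor $1-\lambda^2=1-1/T$ in each round, so it remains of constant order up to the horizon. The total is of order $\lambda T=\sqrt T$.

\section{Conclusion}

We have derived the optimal $\Omega(\sqrt T)$ lower bound for online smooth calibration from one explicit distribution on outcome sequences and one affine test chosen in hindsight. On this test, predicting the true conditional mean minimizes the expected score. The adversary therefore has no reason to watch the forecaster or to stop early, and the adaptive and oblivious settings are handled by the same computation. We do not claim that the constant $(1-e^{-1})/4$ is sharp.

\appendix

\section{Proof of the Main Result}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
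Fix a forecaster with seed $\xi$, and write $\cG_t=\sigma(\xi,x_1,\ldots,x_t)$ and $v_t=q_t(1-q_t)$. Both $p_t$ and $q_t$ are $\cG_{t-1}$-measurable. The draws of Algorithm~\ref{alg:adv} are independent of $\xi$, so
\begin{equation}\label{eq:moments}
\EE[x_t-q_t\mid\cG_{t-1}]=0,\qquad \EE[(x_t-q_t)^2\mid\cG_{t-1}]=v_t.
\end{equation}

We begin with the score of round $t$. By~\eqref{eq:moments}, the difference $q_{T+1}-q_{t+1}=\lambda\sum_{s=t+1}^T(x_s-q_s)$ has mean zero given $\cG_t$, while $x_t-p_t$ is $\cG_t$-measurable. Hence
\begin{align}
\EE\big[(q_{T+1}-p_t)(x_t-p_t)\big]
&=\EE\big[(q_{t+1}-p_t)(x_t-p_t)\big]\nonumber\\
&=\EE\Big[\big((q_t-p_t)+\lambda(x_t-q_t)\big)\big((q_t-p_t)+(x_t-q_t)\big)\Big]\nonumber\\
&=\EE\big[(q_t-p_t)^2\big]+\lambda\,\EE[v_t],\label{eq:round}
\end{align}
where the last step expands the product and applies~\eqref{eq:moments}.

Next, substituting $q_{t+1}=q_t+\lambda(x_t-q_t)$ into $v_{t+1}=q_{t+1}-q_{t+1}^2$ and using~\eqref{eq:moments} gives
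\begin{equation}\label{eq:variance}
\EE[v_{t+1}\mid\cG_{t-1}]=q_t-(q_t^2+\lambda^2v_t)=(1-\lambda^2)v_t.
\end{equation}
Thus $\EE[v_t]$ is a geometric sequence with first term $1/4$ and ratio $1-\lambda^2$.

Since $q_{T+1}\in[0,1]$, the function $u\mapsto q_{T+1}-u$ belongs to $\cF$ for every outcome sequence. Summing~\eqref{eq:round} over $t\in[T]$, dropping the squares, and recalling that $\lambda=1/\sqrt T$, we obtain
\begin{equation*}
\EE[\smCE(x,p)]\ge\lambda\sum_{t=1}^T\EE[v_t]=\frac{1-(1-\lambda^2)^T}{4\lambda}=\frac{1-(1-1/T)^T}{4}\sqrt T\ge\frac{1-e^{-1}}{4}\sqrt T.
\end{equation*}
This is~\eqref{eq:main}. As $x$ is independent of $\xi$, the left-hand side is a weighted average of the finitely many numbers $\EE_{\cA,\cB_x}[\smCE(x,p)]$ with $x\in\{0,1\}^T$, so one of them is at least $c\sqrt T$. The forecaster was arbitrary, which gives the bounds on $V_T^{\mathrm{obv}}$ and $V_T^{\mathrm{adp}}$.
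\end{proof}

\end{document}
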